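\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tight Waste Bounds for Checkpoint-Based Recovery on Stream Processing Topologies with Bounded, Balanced Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stream processing systems commonly respond to a failure by rolling back every operator, and their utilization then tends to zero as they grow. We determine when this loss is forced by the topology. We consider all protocols that recover by rolling back to a consistent state, without deterministic replay. Failures are Poisson, coordination is free, and the channels have bounded capacities that allow all of them to be half full at once. For every such topology we give a combinatorial expression for the least possible waste, measured as the mean fraction of an operator's busy time that is not useful. The expression is correct up to absolute constants when a restart costs no more than a checkpoint. For wall-clock utilization, with bounded degree and equal capacities, we prove a dichotomy: utilization tends to one as failures become rare, uniformly over a class of topologies, if and only if the class has Yu's Property~A. When a checkpoint takes at least as long as a restart and as draining half a channel, we obtain the optimal order of wall-clock waste for shuffle pipelines, expanders, and large grids, trees and butterflies. In that regime system-wide checkpointing is optimal up to a constant factor on expanders.
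\end{abstract}

\section{Introduction}\label{sec:introduction}

A stream processing job is a graph of stateful operators that must keep running while its machines fail. The usual protection is \emph{system-wide checkpointing}~\cite{carbone}, in which all operators save their states periodically and all of them roll back after any failure. Jayasekara, Harwood and Karunasekera~\cite{jhk} calculated the utilization of this protocol. With $N$ operators that each fail at rate $\lambda$, their expression is
\begin{equation}\label{eq:source}
U=\frac{\lambda N\,(T-c)}{e^{\lambda NT}-1}\;e^{-\lambda N(R+(n-1)\delta)},
\end{equation}
where $T$ is the checkpoint interval, $c$ the checkpoint cost, $R$ the restart cost, $n$ the depth and $\delta$ the message delay. At the best interval the waste $1-U$ is about $\sqrt{2\lambda cN}$ when failures are rare, and $U\to0$ as $N$ grows. They note that letting operators recover independently would need impractically large buffers. This leaves a basic question for Exascale systems. Is the collapse a defect of one protocol, or must every protocol with bounded buffers suffer it?

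We show that the answer depends on the geometry of the topology, and we identify that dependence. Give each channel a length equal to half its capacity. Call a set of operators \emph{$\eps$-rigid} if it has no nonempty subset of size at most $\eps^2/(\lambda c)$ in which half the members are at distance at least $c/\eps$ from the rest of the set. Let $\kappa(\eps)$ be the largest size of an $\eps$-rigid set. Our first result (Theorem~\ref{thm:main}) is that the least waste $W^*$ of any protocol, as a mean fraction of the operators' busy time, satisfies
\[
\frac{\Psi}{336}\;\le\;W^*\;\le\;122\Big(1+\frac Rc\Big)\Psi,
\qquad
\Psi=\frac1N\int_0^1\kappa(\eps)\,d\eps .
\]
No assumption is made on size, degree or symmetry. The lower bound allows protocols to be coordinated or uncoordinated, adaptive and randomized, and to keep any number of checkpoints.

Our second result (Theorem~\ref{thm:dichotomy}) also charges for idle time, as Eq.~\ref{eq:source} does. Take a class of bounded-degree topologies with a common channel capacity. If the class has Property~A, a notion from geometric group theory~\cite{yu}, then sufficiently reliable operators give utilization close to one at every size. Otherwise no failure rate is low enough, and in the worst case no protocol beats checkpointing once per buffer of data by more than a constant factor (for $R\le c$). Grids, trees and butterflies are of the first kind. Expanders are of the second, even when they have only two stages.

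Both results concern checkpoint-based recovery. A repeated step may produce a different output, so recovery must restore a consistent state. Replication and deterministic replay are outside the model. We also assume that all channels can be half full at once, and we do not charge for control messages.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:busy} and~\ref{sec:clock} prove the two theorems, Section~\ref{sec:examples} evaluates them on particular topologies, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Young~\cite{young} and Daly~\cite{daly} optimize the checkpoint interval of a job that rolls back as a whole, and Jayasekara et al.~\cite{jhk} do so for streams. Bosilca et al.~\cite{bosilca} model a family of coordinated and hierarchical protocols with message logging. These analyses choose the parameters of given protocols, whereas we optimize over the protocol.

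The structure of rollback is well understood; see the survey by Elnozahy et al.~\cite{survey}. Chandy and Lamport~\cite{cl} record consistent states, Koo and Toueg~\cite{kt} limit checkpointing and rollback to the processes that must take part, and Netzer and Xu~\cite{nx} characterize the checkpoints that belong to a consistent state. Our lower bound uses the familiar propagation of rollback along dependencies. We know of no earlier work that turns it into a tight bound on expected waste for all protocols on a general topology.

Localized recovery has been studied for stencil codes by Gamell et al.~\cite{gamell} and by Dichev et al.~\cite{dichev17,dichev18}. These schemes recompute deterministically, and~\cite{dichev17} questions whether the Young/Daly formula still applies when rollback follows dependencies. Xia et al.~\cite{xia} and Zeng et al.~\cite{zeng} ask when fork-join networks with finite buffers keep a positive throughput as they grow. Service times there are given and completed work is never undone. Our estimate of accumulated delay in Section~\ref{sec:clock} is a last-passage argument of the kind used in that literature.

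We borrow three further ideas. Advancing a region further in its interior than at its boundary is the trapezoidal tiling used for stencils~\cite{frigo}. Requiring every subset to contain a small set with a small boundary is the uniform local amenability of Brodzki et al.~\cite{brodzki}, and removing such sets greedily is an argument of Elek~\cite{elek}. The counting in Lemma~\ref{lem:quiet} and its applications uses elimination trees, as in the theory of tree-depth~\cite{sparsity}.

\section{Fundamental Rollback Model}\label{sec:model}

\subsection{Without failure}

A topology is a connected graph $G$ on a set $V$ of $N$ operators. An operator works in \emph{steps} that take one unit of time, including message delivery. Each step consumes one batch from every input channel and produces one batch on every output channel. The external input of a source can be read again when needed.

The producer of a channel $e$ keeps its last $B_e$ batches as part of its state. They serve as both queue and replay buffer, and they can be read from the live state or from the checkpoint to which the producer has been rolled back. If the producer has completed $i$ steps and the consumer $j$, we therefore need $0\le i-j\le B_e$.

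We assume that the topology is \emph{balanced}: each $\ell_e=B_e/2$ is a positive integer, and there is a global state in which every channel is exactly half full. A layered directed acyclic graph with equal even capacities is balanced. So is any directed acyclic graph in which $\ell_e$ is a fixed multiple of the difference in depth between the ends of $e$. Cycles are allowed.

The system starts in the half-full state, and the \emph{level} $x(v)$ is the number of steps that $v$ has completed since then. The condition on a channel $e$ between $u$ and $w$ becomes $|x(u)-x(w)|\le\ell_e$. Let $d$ be the shortest-path distance in the undirected graph with lengths $\ell_e$, and put $d(v,\emptyset)=\infty$. The consistent states are then the \emph{cuts}, that is, the functions $x:V\to\{0,1,2,\dots\}$ with
\begin{equation}\label{eq:cut}
|x(u)-x(w)|\le d(u,w)\qquad\text{for all }u,w.
\end{equation}
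The pointwise minimum and maximum of two cuts are cuts. Operator $v$ can execute step $m$ while $x(v)=m-1$ and $x(w)\ge m-\ell_e$ for every channel $e$ joining it to a neighbor $w$.

An \emph{$r$-component} of a set $Z\subseteq V$ is a connected component of the graph on $Z$ that joins the pairs at distance less than $r$. Diameters are always measured with $d$.

\subsection{With failure and recovery}

Between steps an operator may spend time $c\ge1$ writing a checkpoint of its current level. Level $0$ is checkpointed at the start. The operators fail according to independent Poisson processes of rate $\lambda>0$, whatever they are doing.

When $u$ fails, its current activity is lost and the system moves from $x$ to a cut $x'\le x$. The level $x'(u)$ must be one at which $u$ holds a checkpoint. For every other $v$, either $x'(v)=x(v)$ or $v$ holds a checkpoint at $x'(v)$. We call such an $x'$ \emph{admissible}. Steps and checkpoints above $x'$ are discarded. The failed operator, and every operator whose level dropped, must complete a restart of length $R\ge0$ before working again.

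A \emph{protocol} is any rule that schedules steps, checkpoints and restarts and chooses the admissible cuts. It may use randomness and the entire past, and it may abandon activities or roll back voluntarily. On a stream of length $M$ the levels are limited to $M$, and the run ends when every operator holds a checkpoint at level $M$. We require this to happen almost surely. The steps and checkpoints that are never discarded are called \emph{final}.

We describe our own protocols for an endless stream. For length $M$, omit the steps above $M$ and write any checkpoint planned above $M$ at level $M$.

\subsection{Measuring utilization}

Let $b_v$ be the expected time that $v$ spends on steps, checkpoints and restarts, and let $b$ be the expected duration of the run. The \emph{overhead} of $v$ is $\omega_v=b_v/M-1$. The \emph{busy-time waste} and the \emph{wall-clock waste} are
\[
W=\frac1N\sum_{v\in V}\Big(1-\frac M{b_v}\Big)=\frac1N\sum_{v\in V}\frac{\omega_v}{1+\omega_v},
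\qquad
\widehat W=1-\frac Mb .
\]
The first is appropriate when an idle machine can serve other jobs, and the second when the machines are dedicated. We define $W^*$ and $\widehat W^*$ by taking the infimum over protocols and then the upper limit as $M\to\infty$, and we write $\widehat U^*=1-\widehat W^*$. Since $b_v\le b$, we have $W^*\le\widehat W^*$.

\section{Utilization of an Arbitrary Balanced Topology}\label{sec:busy}

To waste only a fraction $\eps$ of its time, an operator must run for about $c/\eps$ steps between checkpoints. It can then afford to share its rollbacks with about $\eps^2/(\lambda c)$ operators. This suggests the following definition.

\begin{definition}
Let $\eps>0$ and $F\subseteq A\subseteq V$. A member $v$ of $F$ is \emph{deep} if $d(v,A\setminus F)\ge c/\eps$. The set $F$ is an \emph{$\eps$-tile} of $A$ if $0<|F|\le\eps^2/(\lambda c)$ and at least half of its members are deep. The set $A$ is \emph{$\eps$-rigid} if it has no $\eps$-tile. We write $\kappa(\eps)$ for the largest size of an $\eps$-rigid set, and
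\[
\Psi=\frac1N\int_0^1\kappa(\eps)\,d\eps .
\]
\end{definition}

The empty set is rigid. A tile remains a tile when $\eps$ increases, so $\kappa$ is nonincreasing. Throughout, $\bar c=c+R$.

\subsection{Advancing a single tile}

We say that the system \emph{rests} at a cut $y$ if every $v$ is at level $y(v)$ and holds a checkpoint there.

\begin{lemma}\label{lem:tile}
Let $t\ge0$ and $T\ge\bar c$ be integers and let $F\subseteq A\subseteq V$. Suppose that the system rests at $y$, where $y\ge t$ everywhere and $y\ge t+T$ outside $A$. Then the members of $F$ alone can, in finite expected time, bring it to rest at a cut $z\ge y$ such that $z(v)\ge t+T$ whenever $d(v,A\setminus F)\ge T$.

If also $\lambda|F|T^2\le\bar c$, then the expected duration is at most $T+15\bar c$, and the expected busy time of each $v\in F$ is at most $z(v)-y(v)+15\bar c$.
\end{lemma}

\begin{proof}
Put $z(v)=\max\{y(v),\,t+\min(T,d(v,A\setminus F))\}$. This is a cut, and it equals $y$ outside $F$.

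An \emph{attempt} consists of time $R$ for any restarts needed in $F$, then $T$ unit slots, then time $c$ in which the members that advanced write checkpoints. In slot $s$, every $v$ with $y(v)<t+s\le z(v)$ executes step $t+s$. This is allowed, because a neighbor $w$ across a channel $e$ has level at least $\min(z(w),t+s-1)\ge t+s-\ell_e$. If a member of $F$ fails during the attempt, we roll back to $y$ and begin another. An operator outside $F$ is at a checkpoint, so its failure changes no level.

An attempt lasts at most $T+\bar c\le2T$ and succeeds with probability at least $e^{-2\lambda|F|T}$. Under the extra hypothesis this is at least $e^{-2\eps}$, where $\eps=\bar c/T\le1$. The expected number of failed attempts is then at most $e^{2\eps}-1\le7\eps$, and their expected total length is at most $14\eps T=14\bar c$. The successful attempt costs each member at most $\bar c$ beyond its steps.
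\end{proof}

\subsection{Including the whole topology}

An operator that has reached a target level no longer holds anyone below that level. We can therefore remove the deep members of a tile and look for another tile in what remains. When none is left, we halve the interval.

\begin{proposition}\label{prop:upper}
$W^*\le122(1+R/c)\Psi$.
\end{proposition}

\begin{proof}
Let $\bar\kappa$ and $\bar\Psi$ be defined with $\bar c$ in place of $c$. An $(\eps c/\bar c)$-tile for $c$ is an $\eps$-tile for $\bar c$. Hence $\bar\kappa(\eps)\le\kappa(\eps c/\bar c)$ and $\bar\Psi\le(\bar c/c)\Psi$. In the rest of the proof, tiles and rigidity refer to $\bar c$.

Put $\eps_j=\bar c/2^j$ and $j_0=\lceil\log_2\bar c\rceil$, so that $\frac12<\eps_{j_0}\le1$. Choose $J>j_0$ with $\eps_J^2<\lambda\bar c$. Then $A_J=V$ is $\eps_J$-rigid. For $j=J-1,\dots,j_0$, stage $j$ starts from $A_{j+1}$ and repeatedly chooses an $\eps_j$-tile of the current set and deletes its deep members. It stops at an $\eps_j$-rigid set $A_j$. Thus $|A_j|\le\bar\kappa(\eps_j)$, and the tiles of stage $j$ have total size at most $2|A_{j+1}|$.

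We define a procedure $\mathrm{Advance}(j,t)$ for $j_0\le j<J$. It starts at rest with $y\ge t$ everywhere and $y\ge t+2^j$ outside $A_{j+1}$. It ends at rest with $y\ge t+2^j$ everywhere.
\begin{enumerate}
\item Apply Lemma~\ref{lem:tile} with $T=2^j$ to the tiles of stage $j$ in order, taking for $A$ the set from which each tile was chosen. Afterwards $y\ge t+2^j$ outside $A_j$.
\item If $j>j_0$, call $\mathrm{Advance}(j-1,t)$ and then $\mathrm{Advance}(j-1,t+2^{j-1})$. If $j=j_0$, apply the first part of Lemma~\ref{lem:tile} with $F=A=A_{j_0}$ and $T=2^{j_0}$.
\end{enumerate}
Each application and each call leaves the conditions that the next one needs. The protocol calls $\mathrm{Advance}(J-1,t)$ for $t=0,2^{J-1},2\cdot2^{J-1},\dots$ in turn.

A tile of stage $j$ satisfies $\lambda|F|4^j\le\bar c$ and is used once per $2^j$ levels. As $M\to\infty$, it therefore adds at most $15\eps_j$ to the overhead of each member. We bound the waste of an operator by $1$ if it is in $A_{j_0}$, and by its overhead otherwise. This gives
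\[
NW^*\le|A_{j_0}|+\sum_{j=j_0}^{J-1}30\,\eps_j|A_{j+1}|.
\]
Since $\bar\kappa$ is nonincreasing,
\[
|A_{j_0}|\le2\int_0^1\bar\kappa(\eps)\,d\eps
\qquad\text{and}\qquad
\eps_j|A_{j+1}|\le4\int_{\eps_{j+2}}^{\eps_{j+1}}\bar\kappa(\eps)\,d\eps .
\]
The intervals on the right do not overlap, so $W^*\le122\bar\Psi$.
\end{proof}

\subsection{Including every protocol}

We now show that any efficient protocol reveals tiles. A protocol need not use clusters or rounds, and it can sweep across the topology so that few operators have unsaved work at any one time. We therefore examine one level rather than one moment, and use the order in which the operators pass that level.

Fix a protocol, a length $M$, an integer $L\ge1$ and a set $A'\subseteq V$. For $t\in\{1,\dots,M\}$, let $Q_t$ be the set of $v\in A'$ with no final checkpoint at a level in the open interval $(t-2L,t+L)$. Order $Q_t$ by the time at which the final step $t$ is completed, breaking ties in a fixed way, and write $\preceq$ for this order. For $u\in Q_t$, let $C_t(u)$ be the $2L$-component of $\{w\in Q_t:w\preceq u\}$ that contains $u$. Put
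\[
\nu_t(v)=|\{u\in Q_t:v\in C_t(u)\}|.
\]

\begin{lemma}\label{lem:quiet}
Let $t$ be uniform on $\{1,\dots,M\}$ and independent of the run. For every $v\in A'$,
\[
\Prob[v\notin Q_t]\le\frac{6L\,\omega_v}{c},
\qquad
\E[\nu_t(v)]\le\frac{\omega_v}{\lambda L}.
\]
\end{lemma}

\begin{proof}
Let $n_v$ be the number of final checkpoints of $v$ above level $0$, and let $f_v$ be the number of its completed steps that are discarded. Then $c\,\E[n_v]+\E[f_v]\le\omega_vM$. Each checkpoint excludes $v$ from $Q_t$ for at most $3L$ values of $t$. As $n_v\ge1$, at most $3L(n_v+1)\le6Ln_v$ values are excluded. This proves the first inequality.

For the second, let $\Lambda_s(u,v)$ be the least value of $x(v)-x'(v)$ over the cuts $x'$ that would be admissible if $u$ failed at time $s$. Set it to zero after the run ends. It depends only on the state just before $s$. The compensation formula for Poisson processes therefore gives
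\begin{equation}\label{eq:comp}
\E[f_v]\ge\lambda\sum_{u\in V}\E\int_0^\infty\Lambda_s(u,v)\,ds.
\end{equation}

We bound the integral on each run. Let $u\in Q_t$. Level $M$ is a final checkpoint of $u$, so $t+L\le M$. Let $s$ be a time strictly inside one of the final steps $t+1,\dots,t+L$ of $u$, and let $x'$ be admissible for a failure of $u$ at $s$. We claim that
\begin{equation}\label{eq:force}
x(w)\ge t\quad\text{and}\quad x'(w)\le t-2L\qquad\text{for all }w\in C_t(u).
\end{equation}
Every $w\preceq u$ has completed its final step $t$ before $s$. So $x(w)\ge t$, and every checkpoint that $w$ holds below level $t$ is final. All checkpoints that $u$ holds at time $s$ are final and lie below $t+L$. Since $u\in Q_t$, this gives $x'(u)\le t-2L$.

Now let $w,w'\in C_t(u)$ satisfy $d(w,w')<2L$ and $x'(w')\le t-2L$. Eq.~\ref{eq:cut} gives $x'(w)<t\le x(w)$. Hence $x'(w)$ is the level of a final checkpoint of $w$, and $w\in Q_t$ forces $x'(w)\le t-2L$. As $C_t(u)$ is connected by such pairs, Eq.~\ref{eq:force} follows.

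So if $v\in C_t(u)$, there is a set of times of measure $L$ at which a failure of $u$ must discard step $t$ of $v$. Different values of $t$ refer to different steps of $v$, and their contributions to $\Lambda_s(u,v)$ add. Therefore
\[
\sum_{u\in V}\int_0^\infty\Lambda_s(u,v)\,ds\ge L\sum_{t=1}^M\nu_t(v).
\]
Together with Eq.~\ref{eq:comp} this proves the second inequality.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $0<\eps\le1$ and let $A$ be a nonempty $\eps$-rigid set. Under every protocol and for every $M$, more than a quarter of the members of $A$ have $\omega_v>\eps/42$.
\end{proposition}

\begin{proof}
Suppose that $A'=\{v\in A:\omega_v\le\eps/42\}$ has size at least $\frac34|A|$. Put $S=\eps^2/(\lambda c)$ and $L=\lceil c/\eps\rceil\le2c/\eps$. Lemma~\ref{lem:quiet} gives
\[
\E|A'\setminus Q_t|\le\tfrac{12}{42}|A'|,
\qquad
\E\sum_{u\in Q_t}|C_t(u)|=\E\sum_{v\in A'}\nu_t(v)\le\tfrac{S}{42}|A'|.
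\]
Let $Z=\{u\in Q_t:|C_t(u)|\le S/2\}$. The second bound gives $\E|Q_t\setminus Z|\le\frac2{42}|A'|$, so $\E|Z|\ge\frac23|A'|\ge\frac12|A|$. Fix an outcome with $|Z|\ge\frac12|A|$.

If $K$ is a $2L$-component of $Z$ and $u$ is its last member, then $K\subseteq C_t(u)$. Hence $|K|\le S/2$. The sets $F_K=\{v\in A:d(v,K)<L\}$ are pairwise disjoint, so
\[
\sum_K|F_K|\le|A|\le2\sum_K|K|.
\]
Some $K$ therefore has $|F_K|\le2|K|\le S$. Every member of $K$ is at distance at least $L\ge c/\eps$ from $A\setminus F_K$. Thus $F_K$ is an $\eps$-tile of $A$, which is a contradiction.
\end{proof}

\subsection{Optimization of utilization}

\begin{theorem}\label{thm:main}
For every balanced topology and all $c\ge1$, $R\ge0$ and $\lambda>0$, the optimal busy-time waste in the model of Section~\ref{sec:model} satisfies
\[
\frac{\Psi}{336}\le W^*\le122\Big(1+\frac Rc\Big)\Psi .
\]
The lower bound holds for every protocol and every stream length, and also for wall-clock waste.
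\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. By Proposition~\ref{prop:lower}, at least $\kappa(\eps)/4$ operators have $\omega_v>\eps/42$. Hence
\[
NW\ge\frac12\sum_v\min(1,\omega_v)
\ge\frac12\int_0^{1/42}|\{v:\omega_v>s\}|\,ds
\ge\frac1{336}\int_0^1\kappa(\eps)\,d\eps .
\]
Finally, $\widehat W\ge W$.
\end{proof}

The two classical schemes correspond to the extreme tiles. If $\eps\ge\sqrt{\lambda cN}$, every nonempty set is a tile of itself, which is system-wide checkpointing. If $\eps\ge\sqrt{\lambda c}$ and every $\ell_e\ge c/\eps$, each single operator is a tile, which is independent checkpointing with large buffers.

Our protocol needs two checkpoints per operator, so it stores at most three copies of each buffer. A competitor given that storage as extra capacity would gain only a constant factor. Indeed, an $\eps$-tile for capacities $aB_e$ with $a\ge1$ is an $a\eps$-tile for capacities $B_e$, so $\Psi$ falls by a factor of at most $a$.

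\section{Wall-Clock Utilization}\label{sec:clock}

The protocol of Section~\ref{sec:busy} can leave many operators idle. In this section we advance them all together. From now on every channel has the same length $\ell$, which we take to be a multiple of $4$ to avoid rounding.

\subsection{Including idle time}

We cover the topology by $k$ families of well-separated clusters. In each round, every operator writes one checkpoint per family, at a level that rises with its distance from that family. A failure then rolls back only the neighborhood of one cluster.

\begin{proposition}\label{prop:clock}
Let $T$ be a positive multiple of $\ell$. Let $Z_1,\dots,Z_k$ be random subsets of $V$ such that every $32T$-component of every $Z_i$ has diameter at most $D$, and each operator lies outside $\bigcup_iZ_i$ with probability at most $\eta$. For $\theta>0$ put
\[
P=T+R+(k+1)c,\qquad
\Gamma=\max_v\sum_ue^{-\theta d(u,v)/4},\qquad
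\xi=\Gamma e^{\theta T}\big(\eta+\lambda Pe^{\theta D/2}\big).
\]
Then
\begin{equation}\label{eq:clock}
\widehat W^*\le\frac{R+(k+1)c+\xi/\theta}{P}.
\end{equation}
\end{proposition}

\begin{proof}
The protocol runs in rounds of length $P$. Between rounds the system rests at a cut $y$, initially zero, that satisfies
\begin{align}
y(v)-y(u)&\le d(u,v)/2 &&\text{for all }u,v,\label{eq:i1}\\
y(v)-y(u)&\le T+d(u,v)/4 &&\text{if }d(u,v)\le8T.\label{eq:i2}
\end{align}
Dividing a shortest path into $\lceil d(u,v)/8T\rceil$ pieces and applying Eq.~\ref{eq:i2} to each gives
\begin{equation}\label{eq:i3}
y(v)-y(u)\le T+3d(u,v)/8\qquad\text{for all }u,v.
\end{equation}

\emph{The cuts of a round.} Let $\varphi(r)=\max(r/4,\;r/2-2T)$. For $X\subseteq V$ define
\begin{align*}
g(v)&=\max\Big\{y(v),\;T+\min_{u\in V}\big[y(u)+\varphi(d(u,v))\big]\Big\},\\
z_X(v)&=\min\Big\{g(v),\;\min_{u\in X}\big[y(u)+d(u,v)/2\big]\Big\}.
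\end{align*}
These functions are integer-valued and satisfy Eq.~\ref{eq:i1}, so they are cuts. They have the following properties.
\begin{enumerate}
\item[(i)] $y\le z_X\le g\le y+T$, with $z_X=y$ on $X$, and $z_{X\cup X'}=\min(z_X,z_{X'})$.
\item[(ii)] $z_X(v)=g(v)$ if $d(v,X)\ge16T$. Indeed, for $u\in X$, Eq.~\ref{eq:i3} gives $y(u)+d(u,v)/2\ge y(v)+T$.
\item[(iii)] $z_X$ satisfies Eq.~\ref{eq:i2}. Indeed, if $d(u,v)\le8T$, both terms in the definition of $g(v)$ are at most $T+y(u)+d(u,v)/4$, and $y(u)\le z_X(u)$.
\end{enumerate}

\emph{A round without failure.} Draw the sets $Z_i$ afresh and let $X_0=V\setminus\bigcup_iZ_i$. Write $z_0=z_{X_0}$ and $z_i=z_{X_0\cup Z_i}$. Operator $v$ plans to advance to $z_0(v)$, and to write a checkpoint on reaching each of the levels $z_0(v),\dots,z_k(v)$ that exceeds $y(v)$. The first $R$ time units are reserved for restarts. Step $m$ of $v$ begins at time
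\[
R+(m-y(v)-1)+c\,\big|\{1\le i\le k:z_i(v)<m\}\big|
\]
within the round. This leaves room for each checkpoint, and all work ends by time $P$.

Step $m$ of $v$ needs each neighbor $w$ to have level at least $m-\ell$. If $m-\ell>y(w)$, then step $m-\ell$ of $w$ is planned, because $z_0$ is a cut. By Eq.~\ref{eq:i1}, $m-\ell-y(w)\le m-y(v)-1$. Also $z_i(w)<m-\ell$ implies $z_i(v)<m$. So that step of $w$ ends no later than step $m$ of $v$ begins.

\emph{A round with failure.} Start with $X=X_0$. An operator in $X_0$ stays at its checkpoint, so its failure changes no level. When $u\notin X_0$ fails, choose $i$ with $u\in Z_i$ and add to $X$ the $32T$-component $K$ of $Z_i$ that contains $u$. Roll back to $\min(x,z_X)$ and cancel all work above $z_X$.

To see that this is admissible, fix $v$. If $d(v,K)\ge16T$, then $z_{X_0\cup K}(v)=z_0(v)$ by (i) and (ii). Otherwise $d(v,Z_i\setminus K)\ge16T$, and $z_{X_0\cup K}(v)=z_i(v)$. By (i), $z_X(v)$ is thus always one of $z_0(v),\dots,z_k(v)$. An operator that has passed this level already holds a checkpoint there, and the failed operator returns to $y(u)$.

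Operators that failed or were rolled back have no work left in this round, and they restart in the next. All remaining steps run on time, since their prerequisites also lie at or below the cut $z_X$. At the end of the round the system rests at $z_X$, which satisfies Eqs.~\ref{eq:i1} and~\ref{eq:i2}.

\emph{Progress.} Let $y_j$ be the cut after $j$ rounds. Put $h_0=0$ and
\[
h_{j+1}(v)=\min\Big\{h_j(v)+T,\;\min_{u\in X}\big[h_j(u)+d(u,v)/4\big]\Big\},
\]
where $X$ is the set at the end of round $j+1$. By induction, $|h_j(u)-h_j(v)|\le d(u,v)/4$. If $y_j\ge h_j$, then $\varphi(r)\ge r/4$ gives $g\ge h_j+T$, and hence $y_{j+1}\ge h_{j+1}$. So $y_j\ge h_j$ for all $j$.

Every $w\in X\setminus X_0$ is within distance $D$ of an operator $u$ that failed in the round, and then
\[
h_j(w)+d(w,v)/4\ge h_j(u)+d(u,v)/4-D/2.
\]
It follows that
\[
e^{-\theta h_{j+1}(v)}\le e^{-\theta T}e^{-\theta h_j(v)}
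+\sum_u\Big(\mathbf 1[u\in X_0]+e^{\theta D/2}\,\mathbf 1[u\text{ fails}]\Big)e^{-\theta h_j(u)}e^{-\theta d(u,v)/4}.
\]
The two indicators are independent of $h_j$, and their means are at most $\eta$ and $\lambda P$. Thus $\mu_j=\max_v\E[e^{-\theta h_j(v)}]$ satisfies
\[
\mu_{j+1}\le e^{-\theta T}(1+\xi)\mu_j\le e^{-\theta a}\mu_j,\qquad a=T-\xi/\theta.
\]
If $a\le0$, Eq.~\ref{eq:clock} is trivial. Otherwise Markov's inequality shows that the run is unfinished after $j$ rounds with probability at most $Ne^{\theta(M-aj)}$. The expected number of rounds is then at most $M/a+O(1)$ as $M\to\infty$. So $\widehat U^*\ge a/P$, which is Eq.~\ref{eq:clock}.
\end{proof}

This protocol keeps at most $k+2$ checkpoints per operator. Given common round times and sets $Z_i$ drawn in advance, it needs only local information. By Eq.~\ref{eq:i3}, the minimum defining $g(v)$ is attained within distance $24T$ of $v$. By (ii), only failures within distance $16T+D$ affect $v$ during a round. No token has to cross the whole topology.

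\subsection{Topologies that scale}

A class $\mathcal G$ of bounded-degree graphs has \emph{Property~A} if for every $\eta>0$ there is an $S$ such that each $G\in\mathcal G$ has a random vertex set $Y$ with two properties. Each vertex belongs to $Y$ with probability at most $\eta$, and every component of $G-Y$ has at most $S$ vertices. This form is also called strong hyperfiniteness. Its equivalence to Yu's definition~\cite{yu} is shown in~\cite{elek}, building on~\cite{sako,rwz}. Our proof uses only the form stated here.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a class of balanced topologies of degree at most $\Delta$, where $\Delta\ge2$, in which every channel has length $\ell$, a multiple of $4$. Fix $c\ge1$ and $R\ge0$.
\begin{enumerate}
\item[(a)] If $\mathcal G$ has Property~A, then $\inf_{G\in\mathcal G}\widehat U^*\to1$ as $\lambda\to0$.
\item[(b)] Otherwise there is an $\eta_0>0$, depending only on the underlying graphs, such that for every $\lambda>0$,
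\[
\inf_{G\in\mathcal G}\widehat U^*\le\frac{\ell}{\ell+\eta_0c/12}.
\]
\item[(c)] In either case,
\[
\liminf_{\lambda\to0}\;\inf_{G\in\mathcal G}\widehat U^*\ge\frac{\ell}{\ell+R+(\Delta^{32}+1)c}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In Proposition~\ref{prop:clock} we take $\theta=(4/\ell)\ln(2\Delta)$, so that $\Gamma\le\sum_{j\ge0}\Delta^j(2\Delta)^{-j}=2$.

(a) Fix a multiple $T$ of $\ell$ and put $\eta=\theta e^{-\theta T}/2$. Take $Y$ and $S$ from Property~A with parameter $\eta\Delta^{-32T/\ell}$. Let $k=1$ and $Z_1=\{v:d(v,Y)\ge32T\}$. By a union bound, each operator lies outside $Z_1$ with probability at most $\eta$. Two members of $Z_1$ at distance less than $32T$ are joined by a path that avoids $Y$, so we can take $D=S\ell$. For all small enough $\lambda$ we then have $\xi/\theta\le2$, and $\widehat W^*\le(R+2c+2)/T$ for every $G\in\mathcal G$. As $T$ is arbitrary, (a) follows.

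(b) Let $\eta_0$ be a parameter for which no $S$ exists, and put $\omega_0=\eta_0c/(12\ell)$. Suppose that the stated bound fails for some $\lambda$. Then each $G\in\mathcal G$ has a length $M$ and a protocol with $b\le(1+\omega_0)M$, so that $\omega_v\le\omega_0$ for all $v$.

Apply Lemma~\ref{lem:quiet} with $A'=V$ and $L=\ell$. Put $m=\lceil2\omega_0/(\lambda\ell\eta_0)\rceil$ and
\[
Y=(V\setminus Q_t)\cup\{v:\nu_t(v)>m\}.
\]
Each operator belongs to $Y$ with probability at most $\eta_0/2+\eta_0/2$.

Suppose that $G-Y$ contains a path on $2^m$ vertices. Adjacent operators are at distance $\ell<2L$, so the whole path lies in $C_t(u)$, where $u$ is its last member under $\preceq$. Deleting $u$ leaves a subpath on at least $2^{m-1}$ vertices, to which the same argument applies. Continuing, we find $m+1$ distinct operators $u$ whose sets $C_t(u)$ share a vertex $v$ of the path. Then $\nu_t(v)>m$, although $v\notin Y$.

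So there is no such path, and each component of $G-Y$ has at most $\Delta^{2^m}$ vertices. This bound does not depend on $G$, which contradicts the choice of $\eta_0$.

(c) Take $T=\ell$. Color the operators greedily with $k=\Delta^{32}$ colors so that two operators of the same color are at distance at least $32\ell$. The color classes satisfy Proposition~\ref{prop:clock} with $D=\eta=0$, and $\xi\to0$ uniformly as $\lambda\to0$.
\end{proof}

For $R\le c$, the worst-case utilization of a class under rare failures therefore either tends to $1$ or is of order $\ell/(\ell+c)$, with constants that depend on the class.

\section{Results for Particular Topologies}\label{sec:examples}

In this section all channels have length $\ell$, a multiple of $4$, and we assume $R\le c$ and $\ell\le c$. A topology is a \emph{$\beta$-expander} if every set $K$ of at most $N/2$ operators has at least $\beta|K|$ neighbors outside $K$. A \emph{shuffle pipeline} has $n\ge2$ stages of $p$ operators, with a channel from each operator to every operator of the next stage.

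\begin{corollary}\label{cor:table}
Under these assumptions, both $W^*$ and $\widehat W^*$ have the orders given in Table~\ref{tab:orders}, with constants that depend only on $\beta$ or $q$. The first two rows hold for all $\lambda$ and all sizes. The last two hold for all sufficiently small $\lambda$, once the side or depth is large enough in terms of $\lambda$, $c$ and $\ell$.
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Order of the optimal waste when $R\le c$ and $\ell\le c$}
\label{tab:orders}
\begin{tabular}{|l|c|}
\hline
Topology & Optimal waste\\
\hline
$\beta$-expander & $\min\{1,\sqrt{\lambda cN}\}$\\
Shuffle pipeline of width $p$ & $\min\{1,\sqrt{\lambda cN},(\lambda c^2p/\ell)^{1/3}\}$\\
$q$-dimensional grid & $(\lambda c^{q+1}/\ell^q)^{1/(q+2)}$\\
Complete binary tree or butterfly & $c/(\ell\ln(1/\lambda))$\\
\hline
\end{tabular}
\end{table}

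\begin{proof}
It is enough to bound $\Psi$ from below and $\widehat W^*$ from above. If $V$ is $\eps$-rigid and $\eps\le1$, then $\Psi\ge\eps$. A tile of $V$ contains the open ball of radius $c/\eps$ around each deep member. In particular, $V$ is $\eps$-rigid if every such ball has more than $\eps^2/(\lambda c)$ members. We write $r=c/(\eps\ell)$ for this radius in hops.

On every topology, $\widehat W^*=O(\sqrt{\lambda cN})$. To see this, apply Lemma~\ref{lem:tile} repeatedly with $F=A=V$ and $T=\lfloor\sqrt{\bar c/(\lambda N)}\rfloor$. If this $T$ is less than $\bar c$, then $\lambda cN$ is bounded below by a constant and there is nothing to prove.

\emph{Expanders.} Choose $j$ with $(1+\beta)^j>2$, and let $\eps<\min(1/j,\sqrt{\lambda cN/2})$. A tile $F$ of $V$ would have fewer than $N/2$ members and would contain everything within $j$ hops of its deep set $K$. Then $|F|\ge(1+\beta)^j|K|>2|K|$, which is impossible. So $V$ is $\eps$-rigid.

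\emph{Shuffle pipelines.} For $\eps<1$ we have $r>1$, and each ball has at least $p\min(r,n)/2$ members. So $V$ is $\eps$-rigid if also $\eps^3<\lambda c^2p/(2\ell)$ and $\eps^2<\lambda cN/2$.

For the upper bound let $\eps=(\lambda c^2p/\ell)^{1/3}$, which we may assume is at most $1$. Take $T=\ell\lceil r\rceil$ and $\theta=1/T$. Let $Z_1$ and $Z_2$ consist of alternate blocks of $32T/\ell$ stages. Then $\eta=0$, $D\le32T$ and $\Gamma=O(pT/\ell)$. Eq.~\ref{eq:clock} gives $\widehat W^*=O(c/T+\lambda pT^2/\ell)=O(\eps)$.

\emph{Grids.} Each ball has at least $(r/q)^q$ members, so $V$ is $\eps$-rigid if $\eps^{q+2}<\lambda c^{q+1}/(q\ell)^q$. For the upper bound let $\eps$ be the entry in the table, $T=\ell\lceil r\rceil$ and $\theta=1/T$. Divide the grid into cubes of side $32T/\ell$, and form $2^q$ sets according to the parities of the cube coordinates. Then $\eta=0$, $D\le32qT$ and $\Gamma=O((T/\ell)^q)$. So $\widehat W^*=O(c/T+\lambda T(T/\ell)^q)=O(\eps)$.

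\emph{Trees and butterflies.} If the depth is at least $j$, then at least $2^{\lfloor j/2\rfloor}$ operators lie within $j$ hops of any operator. For small $\lambda$, it follows that $V$ is $\eps$-rigid with $\eps=c/(4\ell\log_2(1/\lambda))$.

For the upper bound let $Z_1$ and $Z_2$ consist of alternate blocks of $32T/\ell$ layers. A $32T$-component lies in one block, and in one connected component of that block widened by $32T/\ell$ layers on each side. This is a subtree or a smaller butterfly, so $D\le192T$. Take $\theta$ as in Theorem~\ref{thm:dichotomy} with $\Delta=4$, and $T=\ell\lfloor\alpha\ln(1/\lambda)\rfloor$. For a small absolute constant $\alpha>0$ we have $\xi\to0$ as $\lambda\to0$, and hence $\widehat W^*=O(c/T)$.
\end{proof}

\subsection{Comparison and scaling up}

The first row shows that the order of waste found in~\cite{jhk} cannot be improved on expanders by any protocol in our model. The second row shows that it is also optimal for shuffle pipelines up to a depth of order $(c/(\lambda p\ell^2))^{1/3}$. Beyond that depth the optimal waste stops growing, up to constant factors, while the utilization in Eq.~\ref{eq:source} tends to zero.

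The upper bound in the last row holds more widely. Liu~\cite[Theorem~1.3]{liu} proves the following, and reports an independent proof by Distel. For every graph $H$ there is a $\gamma$ such that, for every $r>0$, each $H$-minor-free weighted graph is covered by three sets whose $r$-components have diameter at most $\gamma r$. Taking $k=3$ and $D=32\gamma T$ in the last paragraph of the proof gives, for small $\lambda$,
\[
\widehat W^*=O\!\left(\frac{c}{\ell\ln(1/\lambda)}\right)
\]
on all $H$-minor-free topologies of degree at most $\Delta$. The constant depends only on $H$ and $\Delta$. This includes planar topologies of bounded degree and any size.

\section{Conclusion}\label{sec:conclusion}

For checkpoint-based recovery with bounded, balanced channels and $R=O(c)$, the rigid sets of a topology determine its optimal busy-time waste up to constants. For bounded degree and equal capacities, Property~A determines whether wall-clock utilization can stay near one at every scale. Where it fails, no checkpoint schedule removes the loss. The system then needs larger buffers, cheaper checkpoints, a different topology, or a mechanism outside the model such as deterministic replay.

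Our wall-clock bounds match on the families of Section~\ref{sec:examples}, but we have not shown that they match on every topology. Unbalanced capacities, the complexity of computing $\Psi$, and the cost of coordination in an implementation also remain open.

\begin{thebibliography}{99}

\bibitem{bosilca} G. Bosilca et al. Unified model for assessing checkpointing protocols at extreme-scale. \emph{Concurrency and Computation: Practice and Experience} 26(17), 2014.

\bibitem{brodzki} J. Brodzki, G. A. Niblo, J. \v{S}pakula, R. Willett and N. Wright. Uniform local amenability. \emph{Journal of Noncommutative Geometry} 7(2), 2013.

\bibitem{carbone} P. Carbone, S. Ewen, G. F\'ora, S. Haridi, S. Richter and K. Tzoumas. State management in Apache Flink: consistent stateful distributed stream processing. \emph{Proceedings of the VLDB Endowment} 10(12), 2017.

\bibitem{cl} K. M. Chandy and L. Lamport. Distributed snapshots: determining global states of distributed systems. \emph{ACM Transactions on Computer Systems} 3(1), 1985.

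\bibitem{daly} J. T. Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. \emph{Future Generation Computer Systems} 22(3), 2006.

\bibitem{dichev17} K. Dichev et al. Dependency-aware rollback and checkpoint-restart for distributed task-based runtimes. arXiv:1705.10208, 2017.

\bibitem{dichev18} K. Dichev et al. Energy-efficient localised rollback after failures via data flow analysis. arXiv:1806.01611, 2018.

\bibitem{elek} G. Elek. Uniform local amenability implies Property A. \emph{Proceedings of the American Mathematical Society} 149(6), 2021.

\bibitem{survey} E. N. Elnozahy, L. Alvisi, Y.-M. Wang and D. B. Johnson. A survey of rollback-recovery protocols in message-passing systems. \emph{ACM Computing Surveys} 34(3), 2002.

\bibitem{frigo} M. Frigo and V. Strumpen. Cache oblivious stencil computations. In \emph{Proceedings of ICS}, 2005.

\bibitem{gamell} M. Gamell et al. Local recovery and failure masking for stencil-based applications at extreme scales. In \emph{Proceedings of SC}, 2015.

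\bibitem{jhk} S. Jayasekara, A. Harwood and S. Karunasekera. A utilization model for optimization of checkpoint intervals in distributed stream processing systems. arXiv:1911.11915, 2019.

\bibitem{kt} R. Koo and S. Toueg. Checkpointing and rollback-recovery for distributed systems. \emph{IEEE Transactions on Software Engineering} 13(1), 1987.

\bibitem{liu} C.-H. Liu. Assouad--Nagata dimension of minor-closed metrics. arXiv:2308.12273, 2023.

\bibitem{sparsity} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.

\bibitem{nx} R. H. B. Netzer and J. Xu. Necessary and sufficient conditions for consistent global snapshots. \emph{IEEE Transactions on Parallel and Distributed Systems} 6(2), 1995.

\bibitem{rwz} M. Romero, M. Wrochna and S. \v{Z}ivn\'y. Treewidth-pliability and PTAS for Max-CSPs. arXiv:1911.03204, 2019.

\bibitem{sako} H. Sako. Property A and the operator norm localization property for discrete metric spaces. \emph{Journal f\"ur die reine und angewandte Mathematik} 690, 2014.

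\bibitem{xia} C. H. Xia, Z. Liu, D. Towsley and M. Lelarge. Scalability of fork/join queueing networks with blocking. In \emph{Proceedings of SIGMETRICS}, 2007.

\bibitem{young} J. W. Young. A first order approximation to the optimum checkpoint interval. \emph{Communications of the ACM} 17(9), 1974.

\bibitem{yu} G. Yu. The coarse Baum--Connes conjecture for spaces which admit a uniform embedding into Hilbert space. \emph{Inventiones Mathematicae} 139(1), 2000.

\bibitem{zeng} Y. Zeng, A. Chaintreau, D. Towsley and C. H. Xia. Throughput scalability analysis of fork-join queueing networks. \emph{Operations Research} 66(6), 2018.

\end{thebibliography}
\end{document}
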